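# On Fitted Q-Iteration without an Optimal Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2019) gave a guarantee for Fitted Q-Iteration whose assumptions do not depend on where the agent ends and the environment begins. Its proof builds a substitute for the optimal value function through a contraction lemma and a fixed-point theorem. We show that one telescoping sum and an exchange argument can replace this construction. The new proof is self-contained and uses the same assumptions. It gives a slightly better constant and competes with every policy, stationary or not, assembled from the function class. We also discuss a gap in the original construction, the counting of iterations, and the connection to rolling-horizon control.

## 1 Introduction

Near-optimality proofs in value-based reinforcement learning usually revolve around a fixed point. One shows that the learned function is close to $Q^\star$, and then converts this distance into a loss of return (Singh and Yee, 1994; Munos, 2007). Jiang (2019) pointed out that $Q^\star$ can change when a pre-processing step is reassigned from the agent to the environment, and analyzed Fitted Q-Iteration (FQI) under *boundary-invariant* assumptions, which survive such a reassignment. That analysis keeps the classical plan, so most of its effort goes into constructing a substitute $f^\star$ for $Q^\star$.

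Is a substitute needed at all?

Picture an agent that holds the FQI iterates $f_0,\ldots,f_k$. It plans to act greedily with respect to $f_k$ now, $f_{k-1}$ next, and so on. A telescoping sum shows that this plan is nearly the best available. After one step, the agent abandons the plan and starts it again from $f_k$. This costs little, because the new plan is nearly the best available and the abandoned plan is one of its competitors. An agent that restarts at every step is running exactly the policy that FQI outputs. The loss of that policy is therefore bounded by the loss of the first plan plus the discounted costs of the restarts.

In this paper we turn this observation into a proof of Jiang's main theorem (Section 4). The complete argument is in Appendix A and invokes no outside result. Avoiding $f^\star$ also closes a gap: under the assumptions as printed, $f^\star$ need not exist (Section 3). Section 5 compares the proof with earlier ones and identifies the ideas it borrows.

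## 2 Preliminaries

**Markov Decision Processes.** Fix a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with rewards in $[0,R_{\max}]$ and $\gamma\in[0,1)$, and let $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi$ is a sequence of decision rules $\mathcal S\to\mathcal A$, one for each time $0,1,2,\ldots$. We identify a single rule with the policy that repeats it. Write $\mathbb E^\pi$ for expectation over trajectories of $\pi$ started at $s_0\sim d_0$, and define the full and truncated returns
$$
v^\pi:=\mathbb E^\pi\Big[\sum_{u=0}^\infty\gamma^u r_u\Big],\qquad v^\pi_n:=\mathbb E^\pi\Big[\sum_{u=0}^{n-1}\gamma^u r_u\Big].
$$
Then $v_n^\pi$ is non-decreasing in $n$, and $v_n^\pi\le v^\pi\le v_n^\pi+\gamma^nV_{\max}$.

**Value-function Approximation.** Let $\mathcal F$ be a finite class of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$. Put $\bar f(s):=\max_a f(s,a)$, and let $\pi_f$ be the greedy rule of $f$, with ties broken in a fixed way. For a state-action distribution $\nu$, the symbol $\mathbb E_\nu$ averages over $(s,a)\sim\nu$, $r\sim R(s,a)$ and $s'\sim P(s,a)$. We write $\|f\|_\nu^2:=\mathbb E_\nu[f(s,a)^2]$.

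**Fitted Q-Iteration.** Given a data distribution $\mu$, define
$$
\mathcal L_\mu(f';f):=\mathbb E_\mu\big[(f'(s,a)-r-\gamma\bar f(s'))^2\big].
$$
FQI (Ernst et al., 2005) starts from any $f_0\in\mathcal F$ and obtains $f_i\in\mathcal F$ by minimizing an empirical version of $\mathcal L_\mu(\cdot\,;f_{i-1})$. After $k$ regressions it outputs $\hat\pi:=\pi_{f_k}$. As in Jiang (2019), the sample enters only through the hypothesis
$$
\mathcal L_\mu(f_i;f_{i-1})\le\min_{f\in\mathcal F}\mathcal L_\mu(f;f_{i-1})+\epsilon,\qquad 1\le i\le k. \tag{1}
$$

## 3 Case Study: A Problem with No Fixed Point

### 3.1 Boundary-Invariant Assumptions and Guarantee

We recall Definition 2 and Assumptions 7 and 8 of Jiang (2019).

**Definition 1** (Admissibility). Let $\Pi$ be the set of policies whose rule at each time is either $\pi_f$ or the greedy rule of $\max(f,f')$, for some $f,f'\in\mathcal F$. A distribution is *admissible* if it is the law of $(s_t,a_t)$ for some $t$ and some $\pi\in\Pi$.

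**Assumption 1.** There is $C<\infty$ with $\|f-f'\|_\nu^2\le C\|f-f'\|_\mu^2$ for all $f,f'\in\mathcal F$ and all admissible $\nu$.

**Assumption 2.** Each $f\in\mathcal F$ has a companion $\mathcal Bf\in\mathcal F$ satisfying
$$
\mathbb E_\nu[\mathcal Bf]=\mathbb E_\nu[r+\gamma\bar f(s')]\qquad\text{for all admissible }\nu, \tag{2}
$$
$$
\mathcal L_\mu(f';f)-\mathcal L_\mu(\mathcal Bf;f)=\|f'-\mathcal Bf\|_\mu^2\qquad\text{for all }f'\in\mathcal F. \tag{3}
$$

The main result of Jiang (2019), Theorem 8, states that under these assumptions and Eq. (1),
$$
v^{\hat\pi}\ge v^{\pi_{f^\star}}-\frac{2}{1-\gamma}\Big(\frac{\sqrt{C\epsilon}}{1-\gamma}+\gamma^kV_{\max}\Big). \tag{4}
$$
Here $f^\star\in\mathcal F$ satisfies $\|\mathcal Bf^\star-f^\star\|_\nu=0$ for all admissible $\nu$. The index $k$ counts regressions, as it does in the original proof (see Section 5.2).

### 3.2 Illustration of the Difficulty

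Jiang derives the existence of $f^\star$ (Theorem 6 there) from a contraction property of $\mathcal B$ (Lemma 7 there). The proof of that lemma applies Eq. (3) under an admissible $\nu$, although it is assumed only under $\mu$. A small example shows that the distinction matters.

Take one action and the deterministic cycle $1\to2\to3\to1$. All rewards equal $1$, $\gamma=1/2$, and $R_{\max}=2$. Let $d_0$ be uniform, so that the uniform distribution $\nu$ is the only admissible one. Let $\mu$ be the point mass at state $1$; the original paper explicitly allows non-admissible $\mu$. Finally, let $\mathcal F$ consist of
$$
f_+=(3,0,3),\qquad f_-=(1,4,1).
$$

Assumption 1 holds with $C=2$, because $\|f_+-f_-\|_\nu^2=8$ and $\|f_+-f_-\|_\mu^2=4$. Both functions have mean $2=1+\gamma\cdot2$, so Eq. (2) holds for any choice of $\mathcal B$. At state $1$, the regression target built from $f_\pm$ is $1+f_\pm(2)/2=f_\mp(1)$. Hence Eq. (3) holds exactly when $\mathcal Bf_\pm=f_\mp$. Both assumptions are satisfied, yet $\mathcal B$ swaps the two functions. It does not contract, and no $f^\star$ exists.

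One could repair this by also assuming Eq. (3) under every admissible distribution. Our analysis does not need the repair, so it covers both versions of the assumption.

## 4 Exchange Analysis for FQI

Let $\Pi_t\subseteq\Pi$ be the set of policies whose first $t$ rules are $\hat\pi$; in particular $\Pi_0=\Pi$. The plan adopted at time $t$ by the agent of Section 1 is
$$
\sigma_t:=(\underbrace{\hat\pi,\ldots,\hat\pi}_{t\text{ times}},\ \pi_{f_k},\pi_{f_{k-1}},\ldots,\pi_{f_0},\pi_{f_0},\ldots).
$$
The key lemma says that this plan is nearly the best in $\Pi_t$.

**Lemma 1** (Cost of one exchange). *Suppose Assumptions 1 and 2 and Eq. (1) hold, and set $\Delta:=\frac{2\sqrt{C\epsilon}}{1-\gamma}+\gamma^kV_{\max}$. For all $t\ge0$ and $\pi\in\Pi_t$,*
$$
v^\pi_{t+k}\le v^{\sigma_t}_{t+k}+\gamma^t\Delta .
$$

Since $\pi_{f_k}=\hat\pi$, the policy $\sigma_t$ belongs to $\Pi_{t+1}$. The lemma can therefore be applied to its own output, along the chain $\pi\to\sigma_0\to\sigma_1\to\cdots$, whose limit is $\hat\pi$. This gives the main theorem. Both proofs are in Appendix A.

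**Theorem 2.** *Suppose Assumptions 1 and 2 and Eq. (1) hold. For every $\pi\in\Pi$,*
$$
v^{\hat\pi}\ge v^\pi-\frac{2\sqrt{C\epsilon}}{(1-\gamma)^2}-\frac{2-\gamma}{1-\gamma}\,\gamma^kV_{\max}.
$$

**Comparison to Eq. (4).** Taking $\pi=\pi_{f^\star}$ and using $2-\gamma\le2$ gives Eq. (4). In fact, Eq. (4) holds with *any* member of $\mathcal F$ in the role of $f^\star$. The theorem also identifies the benchmark $v^{\pi_{f^\star}}$ and supplies a replacement when $f^\star$ is absent (see Appendix B).

**Corollary 3.** *Under Assumptions 1 and 2, some $f\in\mathcal F$ satisfies $v^{\pi_f}=\sup_{\pi\in\Pi}v^\pi$. Whenever $f^\star$ exists, it is such a function.*

## 5 Further Discussions

### 5.1 What Has Been Removed

The only earlier proof of Eq. (4) that we know of is the original one. It has five stages:

1. An $\ell_2$ contraction lemma for $\mathcal B$, proved through orthogonality relations and the greedy rules of $\max(f,f')$.
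2. The construction of $f^\star$, using the finiteness of $\mathcal F$.
3. A proof that $f^\star$ agrees on average with $Q^{\pi_{f^\star}}$, using a decomposition from Jiang et al. (2017).
4. A recursion for $\|f_i-f^\star\|_\nu$.
5. A conversion to returns, using the performance difference lemma of Kakade and Langford (2002).

We retain only the one-line estimate of a single regression's error from stage 4, which appears in Eq. (5). Beyond that line, our proof manipulates plain expectations of rewards and iterates along trajectories. It introduces no value function, so the argument itself is boundary invariant, as well as its statement.

### 5.2 On Counting Iterations

Jiang's description of FQI calls the initial function $f_1$, while the proof unrolls to $f_0$. We have followed the proof. Under the other convention, Eq. (4) would claim the factor $\gamma^{k+1}$ after only $k$ regressions. Theorem 2 delivers even this when $\gamma\ge2/3$, since then $2-\gamma\le2\gamma$. For $0<\gamma<2/3$ that reading is false, by the following result (proved in Appendix C).

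**Proposition 4.** *Let $0<\gamma<1$ and $k\ge2$ with $\gamma^k\le(1-\gamma)^2$. There is an instance satisfying Assumptions 1 and 2 and Eq. (1) with $\epsilon=0$, in which $f^\star$ exists and $v^{\pi_{f^\star}}-v^{\hat\pi}=\frac{2-\gamma}{1-\gamma}\gamma^kV_{\max}$.*

### 5.3 On Reverse-order Policies and Average Bellman Errors

Playing the greedy rules of approximate value iteration in reverse order is an idea of Scherrer and Lesner (2012). Telescoping signed average Bellman errors is central to Jiang et al. (2017) and Xie and Jiang (2020). The latter compete with an arbitrary policy, but need the Bellman error of one function against itself, which FQI does not directly control.

The closest work is the analysis of the reverse-order FQI policy in Jiang's lecture notes (2023, Section 2.1; see also the account in arXiv:2612.22753). Lemma 1 adapts that idea. As we recall it, the notes then pass to the stationary policy through the performance difference lemma:
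$$
v^\star-v^{\hat\pi}=\sum_t\gamma^t\,\mathbb E^{\hat\pi}[V^\star(s_t)-Q^\star(s_t,a_t)]\le\sum_t\gamma^t\,\mathbb E^{\hat\pi}[V^\star(s_t)-V^{\sigma_0}(s_t)].
$$
Like the analysis of Munos (2007), this route needs a policy $\pi^\star$ that is optimal from every state, together with error control along its trajectories. Assumptions 1 and 2 provide no such control. For example, take $\gamma=0$, two equally likely states, two actions, and reward $1$ exactly when the action matches the state. The class $\mathcal F=\{1/2\}$, with ties broken toward one fixed action, satisfies both assumptions with $\epsilon=0$. Yet $v^{\hat\pi}=1/2$ and $v^\star=1$.

Our proof compares each plan with the *previous plan* instead. This removes $\pi^\star$, its value functions and the performance difference lemma together.

### 5.4 On Rolling Horizons

Treating the remainder of the previous plan as a competitor to the current one is a familiar device in model predictive control (Mayne et al., 2000). Error bounds for rolling-horizon policies in MDPs are also classical (Hernández-Lerma and Lasserre, 1990; Alden and Smith, 1992). Our contribution is to observe that this device, applied to the reverse-order FQI plan, never leaves the admissible distributions and so proves the boundary-invariant guarantee directly.

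## Appendix A: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $1\le i\le k$ and let $\nu$ be admissible. Using in turn Eq. (2), Jensen's inequality, Assumption 1, and Eqs. (3) and (1),
$$
\big|\mathbb E_\nu[r+\gamma\bar f_{i-1}(s')-f_i(s,a)]\big|
=\big|\mathbb E_\nu[\mathcal Bf_{i-1}-f_i]\big|
\le\sqrt C\,\|\mathcal Bf_{i-1}-f_i\|_\mu\le\sqrt{C\epsilon}. \tag{5}
$$

Put $Z_j:=r_{t+j}+\gamma\bar f_{k-j-1}(s_{t+j+1})-\bar f_{k-j}(s_{t+j})$ for $0\le j<k$. On every trajectory, telescoping gives
$$
\sum_{j=0}^{k-1}\gamma^jr_{t+j}=\bar f_k(s_t)-\gamma^k\bar f_0(s_{t+k})+\sum_{j=0}^{k-1}\gamma^jZ_j. \tag{6}
$$
The policies $\pi$ and $\sigma_t$ agree before time $t$. So $v^\pi_{t+k}-v^{\sigma_t}_{t+k}$ is $\gamma^t$ times the difference between the means of Eq. (6) under the two policies. We compare the three terms on the right.

- The first term has the same mean under both policies, since $s_t$ has the same law.
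- The second term lies in $[-\gamma^kV_{\max},0]$, so it contributes at most $\gamma^kV_{\max}$.
- We always have $\bar f_{k-j}(s_{t+j})\ge f_{k-j}(s_{t+j},a_{t+j})$, with equality under $\sigma_t$. The law of $(s_{t+j},a_{t+j})$ is admissible under both policies, so Eq. (5) gives $\mathbb E^\pi[Z_j]\le\sqrt{C\epsilon}$ and $\mathbb E^{\sigma_t}[Z_j]\ge-\sqrt{C\epsilon}$. The third term thus contributes at most $2\sqrt{C\epsilon}/(1-\gamma)$.

The total is at most $\Delta$. ∎

**Proof of Theorem 2.** Let $w_t:=v^{\sigma_t}_{t+k}$. Apply Lemma 1 to $\pi\in\Pi_0$, and to $\sigma_{t-1}\in\Pi_t$ for each $t\ge1$:
$$
v^\pi-\gamma^kV_{\max}\le v_k^\pi\le w_0+\Delta,\qquad\quad
w_{t-1}\le v^{\sigma_{t-1}}_{t+k}\le w_t+\gamma^t\Delta .
$$
Also $w_t\le v^{\hat\pi}+\gamma^tV_{\max}$, because $\sigma_t$ follows $\hat\pi$ for the first $t$ steps. Chaining these inequalities and letting $t\to\infty$,
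$$
v^\pi-v^{\hat\pi}\le\gamma^kV_{\max}+\frac{\Delta}{1-\gamma}
=\frac{2\sqrt{C\epsilon}}{(1-\gamma)^2}+\frac{2-\gamma}{1-\gamma}\,\gamma^kV_{\max}.\qquad∎
$$

## Appendix B: Proof of Corollary 3

By Eq. (3), the sequence $f_i:=\mathcal Bf_{i-1}$ satisfies Eq. (1) with $\epsilon=0$. Since $\mathcal F$ is finite, some $f$ equals $f_k$ for infinitely many $k$. Applying Theorem 2 along these $k$ gives $v^{\pi_f}\ge v^\pi$ for all $\pi\in\Pi$.

Now suppose $f^\star$ exists. For the constant sequence $f_i\equiv f^\star$, the left side of Eq. (5) equals $|\mathbb E_\nu[\mathcal Bf^\star-f^\star]|=0$. Appendix A uses the assumptions and Eq. (1) only through Eq. (5). Hence Theorem 2 holds for $\hat\pi=\pi_{f^\star}$ with $\epsilon=0$ and every $k$. Let $k\to\infty$. ∎

## Appendix C: Tightness of the Initialization Term (Proposition 4)

Let $R_{\max}=1$, $\theta:=\gamma^kV_{\max}$ and $\rho:=1-\gamma-\theta$. The hypothesis on $k$ gives $\rho\ge0$. Consider the following deterministic MDP.

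- At the initial state $x$, action *stay* pays $\rho$ and returns to $x$. Action *go* pays $1$ and leads to $y_1$.
- Both actions then move along the chain $y_1\to\cdots\to y_{k+1}$, whose last state is absorbing. The reward at $y_j$ is $0$ for $j<k$ and $1$ for $j\ge k$.

Break ties toward *stay*. Let $f_0$ equal $V_{\max}$ at $y_{k-1}$ and $y_{k+1}$, and $0$ elsewhere. Define $f_i:=\mathcal Tf_{i-1}$, where $(\mathcal Tf)(s,a):=r+\gamma\bar f(s')$ is the exact backup. All iterates take values in $[0,V_{\max}]$, and for $i\ge1$,
$$
f_i(x,\textit{go})=\begin{cases}1+\theta/\gamma,& i=k-1,\\ 1,& i\le k,\ i\ne k-1,\\ 1+\theta,& i>k,\end{cases}
\qquad f_i(x,\textit{stay})=\rho+\gamma\bar f_{i-1}(x).
$$
Since $\rho+\gamma<1$, induction shows that *go* is greedy for $1\le i\le k-1$. Therefore $f_k(x,\textit{stay})=\rho+\gamma+\theta=1=f_k(x,\textit{go})$, and $\hat\pi$ stays at $x$ forever.

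The values on the chain are exact from iteration $k$ onward, and $\bar f_i(x)=1+\theta$ for $i>k$. Thus $\mathcal Tf_{k+2}=f_{k+2}$, and $\mathcal F:=\{f_0,\ldots,f_{k+2}\}$ is closed under $\mathcal T$. With uniform $\mu$, the hypotheses hold with $\mathcal B=\mathcal T$, $C=|\mathcal S||\mathcal A|$ and $\epsilon=0$. The greedy rule of $f^\star=f_{k+2}$ chooses *go*, so
$$
v^{\pi_{f^\star}}-v^{\hat\pi}=1+\theta-\frac{\rho}{1-\gamma}=\frac{2-\gamma}{1-\gamma}\,\theta.\qquad∎
$$
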